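# Efficient Measure Learning by Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Fontani's theorem that (very) efficient identification on informant implies (very) efficient measure identification under polynomially bounded distributions. Each number is given one deadline. By Markov's inequality, the numbers that meet their deadlines form the unknown language with high probability. The proof needs no auxiliary lemma, and it applies unchanged to dependent examples. We also prove the other principal results of Fontani's paper, including the equivalence with $\mathcal{NP}=\mathcal{RP}$, where a class of finite sets replaces the coding of propositional formulas.

**Key Words:** Learning Theory

**Category:** I.2.6

## 1 Introduction

This paper deals with identifying a language from polynomially many examples by a polynomial-time (p-time) learner. In the framework of [Fontani 01], identification is *efficient* if the number of examples is polynomial in the least index of the language. It is *very efficient* if that number is polynomial in the length of the least index. The learner has one of three sources of data:

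(1) The characteristic sequence of the language (*identification on informant*).

(2) Random elements of the language (*measure identification*).

(3) The characteristic sequence together with coin tosses (*identification with probability*).

The main theorem on measure learning [Fontani 01, Theorems 4 and 5] says that source (2) can replace source (1), provided each element $x$ of the language has probability at least $1/p(x)$ for a fixed polynomial $p$. The original proof, which is the only one we know, rebuilds an initial segment of the informant from each sample. Every bit is therefore decided infinitely often, and errors are counted segment by segment. This takes four auxiliary functions, five preliminary facts, an exponential tail estimate and two nested union bounds.

We decide each bit once: $x$ is accepted if it occurs before a deadline fixed in advance. The data then define a single set $S$, and the only event to estimate is that $S$ differs from the language. This follows in one line from the mean waiting times.

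A second principal result [Fontani 01, Theorem 9] says that a separation condition suffices for very efficient identification from source (3) exactly when $\mathcal{NP}=\mathcal{RP}$. We simplify the direction that derives $\mathcal{NP}=\mathcal{RP}$. For the other direction we keep Fontani's plan and supply a complete argument.

The idea of treating a long absence as negative information is not ours. It underlies Fontani's proof, and appears in [Angluin 88], [Kapur and Bilardi 92] and [Clark and Lappin 09]. Expected learning times are turned into high-confidence bounds in [Rossmanith and Zeugmann 98]. What we contribute is the shorter route to the theorems. No result of these papers is assumed.

Sections 2 and 3 fix the definitions. Section 4 proves the main theorem and shows that its converse fails. Section 5 treats identification with probability.

## 2 Preliminaries

We write $\omega$ for the natural numbers and $|a|$ for the binary length of $a$, so that $a<2^{|a|}$. A function of a sequence $(a_1,\dots,a_n)$ is p-time if it is computable in time polynomial in $n+\sum_j|a_j|$.

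Every polynomial below is a bound that may be enlarged. We therefore assume that polynomials are nonconstant, with coefficients in $\omega$ and positive constant term. In particular, a polynomial $p$ in one variable is increasing and satisfies $p(x)>x$.

As in [Fontani 01], the error parameter has the form $\varepsilon=1/N$ with $N$ a positive integer. For any other $\varepsilon\in(0,1]$ one takes $N=\lceil 1/\varepsilon\rceil\le 2/\varepsilon$.

A set belongs to $\mathcal{RP}$ if some p-time algorithm with fair coins accepts each member with probability at least $1/2$ and never accepts a non-member. Thus $\mathcal{RP}\subseteq\mathcal{NP}$. Markov's inequality states that $\Pr[T\ge a]\le \mathrm{E}[T]/a$ for a random variable $T\ge0$ and a real $a>0$.

## 3 Efficient identification: basic concepts

All identification criteria in this paper are those of [Fontani 01]. We write $L_i$ for the language denoted there by $W_{h(i)}$.

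**Definition 1** An indexed class $\mathcal{W}=\{L_i:i\in\omega\}$ of subsets of $\omega$ is *uniform* if the relation $x\in L_i$ is decidable in time polynomial in $|i|+|x|$. An *index* of $L$ is any $i$ with $L_i=L$.

**Notation 1** The letter $m$ denotes the least index of the unknown language $L$. To handle both paradigms together, we put $\|m\|=m$ in the efficient case and $\|m\|=|m|$ in the very efficient case.

**Definition 2** A *learner* is a total p-time function from finite data to indexes. On a given infinite data sequence, it *settles on $L$ by time $k$* if it outputs one and the same index of $L$ on all initial segments with at least $k$ entries.

**Definition 3** The *informant* of $L$ is the binary sequence whose entry at position $x\in\omega$ is $0$ if $x\in L$ and $1$ otherwise. The class $\mathcal{W}$ is *(very) efficiently identifiable on informant* if there are a learner $g$ and a polynomial $q$ such that, on the informant of any $L\in\mathcal{W}$, $g$ settles on $L$ by time $q(\|m\|)$.

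An index $j$ is *consistent* with a finite binary string if that string is an initial segment of the informant of $L_j$. In a uniform class, consistency is decidable in polynomial time.

## 4 Efficient measure learning

### 4.1 Basic concepts

**Definition 4** A probability distribution $\delta$ on $\omega$ is *for* $L$ if its support is $L$. A class $\mathcal{D}$ of distributions is *for* $\mathcal{W}$ if the supports of its members are exactly the languages of $\mathcal{W}$. It is *polynomially bounded* if there is a polynomial $p$ such that $\delta(x)\ge 1/p(x)$ for all $\delta\in\mathcal{D}$ and all $x$ in the support of $\delta$.

**Definition 5** The class $\mathcal{W}$ is *(very) efficiently measure identifiable with respect to $\mathcal{D}$* if there are a learner $g$ and a polynomial $q$ with the following property. Let $L\in\mathcal{W}$, let $\delta\in\mathcal{D}$ be for $L$, and let $N\ge1$. Given $N$ and independent draws $t_1,t_2,\dots$ from $\delta$, the learner $g$ settles on $L$ by time $q(\|m\|,N)$ with probability greater than $1-1/N$.

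### 4.2 Main results for measure identification

**Theorem 1** ([Fontani 01, Theorems 4 and 5]) *A uniform class that is (very) efficiently identifiable on informant is (very) efficiently measure identifiable with respect to every polynomially bounded class of distributions for it.*

**Proof** Let $g$ and $q$ be as in Definition 3, and let $p$ be as in Definition 4. Let $T_x$ be the least $n$ with $t_n=x$, or $\infty$ if there is none. Define the deadlines, and the set of numbers that meet them, by

$$d(x)=N(x+1)(x+2)\,p(x),\qquad S=\{x\in\omega: T_x\le d(x)\}.$$

The new learner runs $g$ on the informant of $S$. That is, given $N$ and $t_1,\dots,t_n$, it passes to $g$ the bits at the positions $x$ with $d(x)\le n$, and outputs the guess of $g$. These positions form an initial segment of $\omega$ with at most $n$ elements. The bit at $x$ is found by looking for $x$ among $t_1,\dots,t_{d(x)}$. So the new learner is p-time.

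Let the draws come from $\delta\in\mathcal{D}$ for $L$. Almost surely $S\subseteq L$. For $x\in L$, the variable $T_x$ is geometric with mean $1/\delta(x)\le p(x)$. Markov's inequality gives

$$\Pr[S\ne L]\;\le\;\sum_{x\in L}\Pr[T_x\ge d(x)+1]\;\le\;\sum_{x\in L}\frac{p(x)}{d(x)+1}\;<\;\frac1N\sum_{x\ge0}\frac1{(x+1)(x+2)}\;=\;\frac1N .$$

If $S=L$, then $g$ is reading the informant of $L$, and it receives at least $q(\|m\|)$ bits whenever $n\ge d(q(\|m\|))$. Hence the new learner settles on $L$ by time $d(q(\|m\|))$, which is a polynomial in $\|m\|$ and $N$.

q.e.d.

**Remark 1** Independence was used only to compute $\mathrm{E}[T_x]$. The same learner and the same bound work for every random sequence of elements of $L$ with $\mathrm{E}[T_x]\le p(x)$ for all $x\in L$. Its terms need be neither independent nor identically distributed.

**Remark 2** The theorem asks only for some polynomial, and we chose the deadlines that are easiest to analyse. For independent draws one can use $d(x)=b(x)p(x)$ instead, where $b(x)$ is the binary length of $N(x+1)(x+2)$. Indeed, for $x\in L$,

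$$\Pr[T_x>d(x)]\le\Bigl(1-\frac1{p(x)}\Bigr)^{b(x)p(x)}\le e^{-b(x)}<\frac1{N(x+1)(x+2)},$$

and the rest of the proof is unchanged. With $k=q(\|m\|)$, the learner then settles by time $O(p(k)\log(2kN))$. The original proof gives $O(p(k)(k+N))$.

The converse of Theorem 1 fails in both paradigms. Fontani shows this with languages made of towers of exponentials, but singletons suffice.

**Proposition 1** ([Fontani 01, Proposition 1]) *Some uniform class is very efficiently measure identifiable with respect to every class of distributions for it, but is not efficiently identifiable on informant.*

**Proof** Let $L_i=\{2^i\}$. This class is uniform, because $x\in L_i$ means that $x$ is a power of two of length $i+1$. The guess $|t_1|-1$ is almost surely correct from the first draw on.

Suppose a learner on informant has bound $q$, and choose $i$ with $2^i\ge q(i+1)$. The informants of $L_i$ and $L_{i+1}$ share their first $2^i$ bits. The guess on these bits would have to be an index of both languages, which is impossible.

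q.e.d.

## 5 Probabilistic identification

A *coin* is an infinite sequence of independent fair bits.

**Definition 6** The class $\mathcal{W}$ is *(very) efficiently identifiable with probability* if there are a learner $g$ and a polynomial $q$ with the following property. At time $n$, $g$ receives only the first $n$ bits of the informant and the first $n$ bits of a coin. For every $L\in\mathcal{W}$ and every $N\ge1$, it settles on $L$ by time $q(\|m\|,N)$ with probability greater than $1-1/N$.

**Definition 7** Consider the following separation condition: there is a polynomial $p$ such that, for every least index $m$ and every $j<m$, the languages $L_j$ and $L_m$ differ at some $x\le p(\|m\|)$. It is called $(*)$ when $\|m\|=m$, and $(*')$ when $\|m\|=|m|$.

### 5.1 Main results for efficient identification

**Theorem 2** ([Fontani 01, Theorems 6 and 8]) *Efficient identification with probability implies $(*)$, and very efficient identification with probability implies $(*')$.*

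**Proof** Let $g$ and $q$ be as in Definition 6. Take a least index $m$ and $j<m$, and put $n=q(\|m\|,2)$. For each of the distinct languages $L_j$ and $L_m$, the coins on which $g$ settles on it by time $n$ have measure greater than $1/2$. So some coin works for both. With that coin the two guesses at time $n$ differ, and hence the two informants differ within their first $n$ bits.

q.e.d.

**Corollary 1** ([Fontani 01, Corollaries 2 and 3]) *For a uniform class, condition $(*)$, efficient identifiability on informant and efficient identifiability with probability are equivalent. Each implies efficient measure identifiability with respect to every polynomially bounded class of distributions for it.*

**Proof** Assume $(*)$ and use identification by enumeration [Gold 67]: on $n$ bits, output the least consistent $j\le n$, or $0$ if there is none. This learner is p-time, and it outputs $m$ for all $n>m+p(m)$. A learner on informant is a learner with probability that ignores its coin. Theorem 2 closes the cycle, and Theorem 1 gives the last assertion.

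q.e.d.

### 5.2 Main results for very efficient identification

**Theorem 3** ([Fontani 01, Theorem 9]) *Condition $(*')$ is sufficient for very efficient identification with probability of uniform classes if and only if $\mathcal{NP}=\mathcal{RP}$.*

**Proof** ($\Rightarrow$) Let $A\in\mathcal{NP}$, and assume without loss of generality that $0\notin A$. Choose a p-time relation $R$, with witnesses of polynomially bounded length, such that $A=\{a:\exists w\,R(a,w)\}$. Let $F(a)$ be the set of positions of the ones in the binary expansion of $a$, so that $a=\sum_{x\in F(a)}2^x$. Using Cantor's pairing function, define

$$L_{\langle a,w\rangle}=\begin{cases}F(a)&\text{if }R(a,w),\\ \emptyset&\text{otherwise.}\end{cases}$$

This class is uniform. Since $a\le\langle a,w\rangle$, all of $L_0,\dots,L_m$ are subsets of $\{x:x<|m|\}$, so $(*')$ holds. By hypothesis there are $g$ and $q$ as in Definition 6.

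For $a\in A$, the indexes of $F(a)$ are exactly the pairs $\langle a,w\rangle$ with $R(a,w)$. Their lengths are at most $r(|a|)$ for a fixed polynomial $r$.

Given any $a$, put $n=q(r(|a|),2)$. Run $g$ on the first $n$ bits of the informant of $F(a)$ and on $n$ random bits. Accept if the guess is a pair $\langle a,w\rangle$ with $R(a,w)$. This p-time algorithm never accepts $a\notin A$, and it accepts each $a\in A$ with probability greater than $1/2$. So $A\in\mathcal{RP}$.

($\Leftarrow$) Let $\mathcal{W}$ be a uniform class satisfying $(*')$ with polynomial $p$. The question "is some index $j\le y$ consistent with $\sigma$?" is in $\mathcal{NP}$, and hence has an $\mathcal{RP}$ algorithm.

For $k\ge1$, let *stage $k$* be the following procedure. Take for $\sigma$ the first $p(k)+1$ bits of the informant. Look for the least consistent index below $2^k$ by binary search, which asks $k$ questions of the above form. Answer each question by $2k$ independent runs of the $\mathcal{RP}$ algorithm, saying yes if some run accepts.

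If $k\ge|m|$, then $m<2^k$, and by $(*')$ the least index consistent with $\sigma$ is $m$. In that case stage $k$ returns $m$ unless some answer is wrong, which has probability at most $k4^{-k}\le2^{-k}$.

Let the polynomial $u(k)$ bound the running time of stage $k$, and hence the number of informant bits and coin bits it reads. At time $n$, the learner runs stage $k$ for the largest $k$ with $u(k)\le n$, reading the coin from its beginning. If there is no such stage, it outputs $0$. This learner is p-time and uses only the data it has received.

Given $N$, put $K=|m|+N$. The probability that some stage $k>K$ fails to return $m$ is at most $\sum_{k>K}2^{-k}=2^{-K}<1/N$. Outside this event, the learner outputs $m$ at all times $n\ge u(|m|+N+1)$.

q.e.d.

**Remark 3** Both directions follow the pattern of [Pitt and Valiant 88]. In the first, placing a witness in the index is Fontani's device. Related constructions, with signatures and with arbitrary verifiers, occur in [Bun and Zhandry 15] and [Blanc et al. 25] respectively. The class used here removes the need for the Cook–Levin theorem, the coding of formulas and the separator bits, and it makes $(*')$ immediate.

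In the second direction, the search for the least consistent index is the one outlined in [Fontani 01, Proposition 3]. Running it in stages is a form of the delaying trick of [Pitt 89]. The stages meet two requirements that the original argument leaves untreated: only $n$ coin bits are available at time $n$, and infinitely many guesses must be correct simultaneously.

**Remark 4** With the coins deleted, the proof of Theorem 3 shows that $(*')$ suffices for very efficient identification on informant if and only if $\mathcal{P}=\mathcal{NP}$ [Fontani 01, Theorem 3].

**Remark 5** The abstract of [Fontani 01] can be read as also asserting that *very* efficient identification with probability implies *very* efficient measure identification. No theorem of that paper states this implication, and we do not claim it.
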